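# Regressions Hidden by Improvements: Detection Limits for Stratified Release Gates

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

## Abstract

A change to an agent can raise costs on some case types and lower them on others. The release gate of Hegde (2026) looks for such regressions with tests that remain valid when the agent adapts to the history. We determine how much harm must escape every test with that guarantee. Paired cost differences lie in $[-1,1]$, types arrive i.i.d. with known frequencies $\pi_1\ge\pi_2\ge\cdots$, and a candidate with fixed type means $\mu_k$ has harm $\sum_k\pi_k\mu_k^+$. For every $\pi$ and every planned sample size $n$, the smallest detectable harm is $\sum_k\pi_k/(1+h_k)$, up to constants depending only on the error levels. Here $h_k$ is an explicit Chernoff quantile of a fair random walk with $n\pi_k$ expected steps. The constant tends to $0.1544\ldots$ when types of bounded rank or bounded $h_k$ carry a vanishing share of the sum. If validity is required only for agents that do not adapt, the $k$th term is divided by $1+\min(h_k,1+\log k)$, and this is also tight up to constants. With $K\to\infty$ equally frequent types and a small fixed harm $\varepsilon$, the two guarantees need $K^{1-\Theta(\varepsilon)}$ and $K^{1-\Theta(\sqrt\varepsilon)}$ cases. Our method also closes the logarithmic gap in the bounds of Blanchard, Carpentier and Gutzeit for testing the Gaussian orthant.

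**Labels.** All results are mathematical, and none rests on simulation. A bracket after each statement marks it as *standard*, as an *adaptation* of a known argument, or as *new* to our knowledge.

## 1 Introduction

A new version of an agent is seldom better or worse at everything. In the dispute benchmark of Hegde (2026), the planted regression R5 makes one family of disputes more expensive while other families improve, so the pooled cost barely moves. That paper responds with betting tests run separately on each case type. Its null hypothesis is conditional on the past, so its error control covers agents whose behaviour changes during the evaluation.

This leaves three questions.

1. **How much harm can hide?** The lower bounds in that paper (Propositions 6.3 and 7.2) concern one mean. They do not describe harm spread over many types and offset by improvements.
2. **What does the conditional guarantee cost?** For one mean, its Proposition 7.2 equates the best betting growth rate with a divergence to an i.i.d. null law. At that level of precision, allowing the agent to adapt costs nothing.
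3. **What should be done with rare types?** Bonferroni acts only when one type supplies enough evidence alone.

**Contributions.** Types are i.i.d. with known frequencies, outcomes are bounded, and power is measured against candidates with fixed type means.

- A lower bound for every test valid under the conditional null, whether sequential or not (Section 4), and a test that meets it (Section 5). The bounds agree up to constants for all frequencies and sample sizes. They agree asymptotically when the weight lies on types of growing rank and growing $h_k$.
- Matching bounds, up to constants, for tests that may assume the agent does not adapt (Section 6). The same construction gives the sharp rate for the Gaussian orthant.
- A comparison of the two limits (Section 7). With $K$ equally frequent types, the conditional guarantee costs a factor of order up to $\log K$ in detectable harm, and a power of $K$ in cases at a small fixed harm. For each guarantee, a series criterion decides which frequency distributions allow detection at rate $n^{-1/2}$.

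## 2 Setting and notation

**Definition 2.1 (Stream and agent).** Case $i$ has a type $J_i$, drawn independently of the past with $\mathbb P(J_i=k)=\pi_k$. There are finitely or countably many types, and $\pi_1\ge\pi_2\ge\cdots>0$ are known. The outcome $X_i\in[-1,1]$ is the candidate's cost minus the baseline's, in units of the cap. An *agent* specifies the law of $X_i$ given $J_i$ and all earlier types and outcomes. It is *harmless* if each of these laws has mean at most $0$. It is *stationary* if the law depends only on $J_i$. A stationary agent has type means $\mu_k$ and *harm*
$$H=\sum_k\pi_k\mu_k^+ .$$

Harmlessness is the conditional null of Hegde (2026, Sections 5 and 11.3) with zero tolerances. The harm is the saving per case from sending every regressed type back to the baseline.

**Definition 2.2 (Detectable harm).** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test is a possibly randomised decision to block, based on the first $n$ cases. Let $\varepsilon_{\rm ad}$ be the infimum of the $\varepsilon$ for which some test

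- blocks every harmless agent with probability at most $\alpha$, and
- blocks every stationary agent with $H\ge\varepsilon$ with probability at least $1-\beta$.

Define $\varepsilon_{\rm st}$ in the same way, with the first requirement imposed only on harmless stationary agents.

Clearly $\varepsilon_{\rm st}\le\varepsilon_{\rm ad}\le1$. The event that an anytime-valid procedure has blocked by case $n$ defines a test, so our lower bounds cover such procedures.

**Definition 2.3 (Chance lead).** Put $\lambda_k=n\pi_k$, $L_k=1+\log k$, and
$$h_k=\min_{\theta>0}\frac{L_k+\lambda_k(\cosh\theta-1)}{\theta},\qquad d_k=\min(h_k,L_k).$$
Thus $h_k$ is the lead at which the Chernoff bound for a fair $\pm1$ walk with Poisson$(\lambda_k)$ steps equals $1/(ek)$. Define
$$a_k=\frac{\pi_k}{1+h_k},\qquad s_k=\frac{a_k}{1+d_k},\qquad A=\sum_ka_k,\qquad S=\sum_ks_k .$$
For an integer $m\ge2$, let $G_m=\{k>m:h_k>m\}$ and $A_m=\sum_{k\notin G_m}a_k$. Finally, set
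$$c_*=\max_{y>0}\frac1{1/y+e^{1+y}}=0.1544\ldots,\tag{1}$$
and let $y_*=0.477\ldots$ be the maximiser.

Throughout, $\eta=\min(\alpha,\beta,1-\alpha-\beta)/10$. Constants hidden in $\asymp$ depend only on $\alpha$ and $\beta$. We drop the index $k$ when one type is under discussion.

## 3 Tools: leads, signs and outliers

**Lemma 3.1 (The chance lead).** *Let $\theta=\theta_k$ be the minimiser in Definition 2.3. Then:*

*(a) $h=\lambda\sinh\theta$, $\ \theta h-\lambda(\cosh\theta-1)=L$, and $L\le\theta h\le2L$.*

*(b) $2\lambda L\le h^2\le2\lambda Le^\theta$.*

*(c) $h\le2\max(L,\sqrt{\lambda L})$ and $h\le1+en/L$. In particular $G_m$ is finite.*

*(d) $a_k\le A/k$ and $a_k\le(1+L_k)S/k$.* [standard]

*Proof.* (a) The identities are the first-order condition and the definition. The inequalities follow from $0\le\cosh\theta-1\le\frac12\theta\sinh\theta$.

(b) The lower bound uses $\cosh\theta-1\ge\theta^2/2$ in the definition. For the upper bound, $h^2/\lambda=h\sinh\theta\le h\theta e^\theta\le2Le^\theta$.

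(c) Evaluate the objective at $\theta'=\min(1,\sqrt{L/\lambda})$, where $\cosh\theta'-1\le\theta'^2$. For the second bound evaluate it at $\theta'=L$ and use $\pi_k\le1/k$, which gives $\lambda e^L\le en$.

(d) The quantity
$$\frac{1+h_k}{\lambda_k}=\frac1{\lambda_k}+\min_{\theta>0}\frac{L_k/\lambda_k+\cosh\theta-1}{\theta}$$
is non-decreasing in $k$, so $a_k$ is non-increasing. Sum $a_j\ge a_k$ and $s_j\ge a_k/(1+L_k)$ over $j\le k$. □

**Lemma 3.2 (Signs).** *Replace each $X_i$ by a random sign with mean $X_i$. This preserves harmlessness, stationarity and the means $\mu_k$. The outcomes of a harmless sign-valued agent can be coupled with i.i.d. fair signs $\tilde X_i$, independent of the types, so that $X_i\le\tilde X_i$ for all $i$.* [standard]

*Proof.* The first claim is the tower property. For the second, take independent uniform variables $\xi_i$ on $[0,1]$. Set $X_i=1$ iff $2\xi_i-1$ is at most the conditional mean of $X_i$, and $\tilde X_i=1$ iff $2\xi_i-1\le0$. □

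Our tests for bounded outcomes begin with this rounding, and our lower bounds use only sign-valued agents.

Suppose a stationary sign-valued agent plays a Poisson number of cases, with $\ell_k$ expected cases of type $k$. The counts $U_k,V_k$ of outcomes $+1,-1$ are then independent Poisson variables with means $\ell_k(1\pm\mu_k)/2$. They are sufficient, and the likelihood ratio of one type against mean $0$ is
$$(1+\mu)^U(1-\mu)^V=(1+\mu)^{U-V}(1-\mu^2)^V.\tag{2}$$

**Lemma 3.3 (Outlier test).** *There is $B=B(\eta)\ge8$ and a test with the following properties. It blocks every harmless agent with probability at most $\eta$. It blocks with probability at least $1-\eta$ every stationary agent that has $\mu_kh_k>BL_k$ for some $k$.* [standard]

*Proof.* Choose $g\ge2$ with $\sum_{k\ge1}e^{-gL_k}\le\eta$. Let $N_k$ and $W_k$ be the number and the sum of the type-$k$ signs. Block if $W_k>\sqrt{2gN_kL_k}$ for some $k$. The level follows from Lemma 3.2 and Hoeffding's inequality, conditionally on the types.

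Take $B=8\sqrt{g/\eta}$. If $\mu h>BL$ then $h>2L$, so Lemma 3.1(c) gives $h\le2\sqrt{\lambda L}$. Hence $\mathbb EW=\lambda\mu>\frac B2\sqrt{\lambda L}$, while $\operatorname{Var}W\le\lambda$. By Chebyshev's and Markov's inequalities, with probability at least $1-\eta$ both $W>\frac B4\sqrt{\lambda L}$ and $N\le2\lambda/\eta$. The test then blocks. □

Call a stationary agent *tame* if $\mu_kh_k\le BL_k$ for all $k$. A test that includes the outlier test needs further power only against tame agents.

## 4 Camouflage: a lower bound for every valid test

We mix slightly harmed types with improved ones. The proportions are chosen so that a type's posterior mean stays non-positive until its lead exceeds the chance lead. Until then, a harmless agent can reproduce the stream exactly.

**Proposition 4.1 (Camouflage bound).** *Let $0<\delta\le1/10$. For all $m$ larger than a constant depending only on $\delta,\alpha,\beta$,*
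$$\varepsilon_{\rm ad}\ge(c_*-2\delta)A-A_m.$$
[new]

*Proof.* Put $p=c_*/y_*$. By (1), $(1-p)/(py_*)=e^{1+y_*}$. For $k\in G_m$ set $u_k=1/((1+2\delta)h_k)$ and $x_k=y_*u_k$. Independently over these types, take $\mu_k=x_k$ with probability $p$ and $\mu_k=-u_k$ otherwise. All other types have mean $0$. Outcomes are signs.

*When a posterior mean is positive.* Fix $k\in G_m$ and write
$$\gamma_+=\log\frac{1+x}{1-u}\le\frac{x+u}{1-u},\qquad \gamma_-=\log\frac{1+u}{1-x}\ge\frac{x+u}{1+u}.$$
After $U$ positive and $V$ negative outcomes, the posterior mean has the sign of
$$px(1+x)^U(1-x)^V-(1-p)u(1-u)^U(1+u)^V.$$
It is therefore positive iff $U\gamma_+-V\gamma_->1+y_*$. For $m\ge1/\delta$ this forces
$$Y:=U-V\gamma_-/\gamma_+>1/u-1\ge(1+\delta)h.$$

*This rarely happens.* Condition on all the means. A type-$k$ case moves $Y$ by $+1$ or by $-\gamma_-/\gamma_+\le-(1-2u)$. Since $\mu_k\le u$, such a step $\Delta Y$ satisfies
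$$\mathbb Ee^{\theta\Delta Y}\le\tfrac{1+u}2e^\theta+\tfrac{1-u}2e^{-\theta(1-2u)}\le\cosh\theta+u\sinh\theta+u\theta\le 1+\psi,$$
where $\psi=\cosh\theta-1+2u\sinh\theta$. Let $Y_i$ be the value of $Y$ after $i$ cases of the whole stream. Then $\exp(\theta Y_i-i\pi_k\psi)$ is a supermartingale. Ville's inequality and Lemma 3.1(a) give
$$\mathbb P\Big(\max_{i\le n}Y_i\ge(1+\delta)h\Big)\le e^{-(1+\delta)\theta h+\lambda\psi}\le e^{2-(1+\delta)L}.$$
For large $m$ these bounds sum to at most $\eta$ over $k>m$.

*The harmless imitator.* Consider the agent that, on a type-$k$ case, computes the posterior mean $\hat\mu_k$ from the history and plays a sign with mean $\min(\hat\mu_k,0)$. This agent is harmless. Under the prior mixture, the conditional mean of the same outcome is $\hat\mu_k$. The two streams can thus be coupled to agree until some $\hat\mu_k$ is positive. Every valid test consequently blocks under the mixture with probability at most $\alpha+\eta$.

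*The harm.* We have
$$\mathbb EH=c_*\sum_{G_m}\pi_ku_k\ge \frac{c_*(A-A_m)}{1+2\delta}.$$
By Lemma 3.1(d), $\operatorname{Var}H\le\sum_{G_m}(2a_k)^2\le4A^2/m$. For large $m$, therefore, with probability at least $1-\eta$,
$$H\ge\mathbb EH-\delta A\ge(c_*-2\delta)A-A_m.$$
A test with power $1-\beta$ at this harm would block under the mixture with probability at least $1-\beta-\eta>\alpha+\eta$, a contradiction. □

## 5 A test that follows the leaders

The matching test selects the types whose lead approaches the chance lead, and then tests their outcomes together on fresh cases. Fix $0<\delta\le1/10$ and $m$.

**Algorithm 1** Leader test

1. Draw independent Poisson numbers with means $(1-2\delta)n$ and $\delta n$. If their sum exceeds $n$, skip to step 5. Otherwise read two consecutive batches of these sizes.
2. Let $W_k$ and $W_k'$ be the sums of the type-$k$ signs in the two batches. Put $t_k=(1-13\delta/6)h_k$.
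3. Let $w_k$ be the probability that $W_k\ge t_k$ under fair signs, and compute
$$Z=\frac1{\delta n}\sum_{k\in G_m}\frac{\mathbf 1\{W_k\ge t_k\}}{w_k}\,W_k'.$$
4. Block if $Z>\delta A$.
5. Also block if the outlier test blocks.

In the analysis we define $Z$ on the unending stream and account for the overflow in step 1 separately. For one type with mean $\mu$, let $r(\mu)=\mathbb P_\mu(W\ge t)/w$.

**Lemma 5.1 (What selection does).** *For all $m$ larger than a constant depending only on $\delta$, and all $k\in G_m$, the following hold with $Q=11e^{(1-\delta)L}$.*

*(a) $r(\mu)/w\le Q$ for $\mu\le1/h$. In particular $1/w\le Q$.*

*(b) $r(\mu)\le e^{\mu t}$ for $\mu\le0$.*

*(c) $e\,\mu\,r(\mu)\ge(1-\delta)\mu^+/c_*-1/t$ for all $\mu\in[-1,1]$.* [new]

*Proof.* Put $\ell=(1-2\delta)\lambda$, so that $\mathbb E_\mu e^{\theta W}=\exp(\ell(\cosh\theta-1+\mu\sinh\theta))$.

(a) For $\mu\le1/h$, the Chernoff bound and Lemma 3.1(a) give
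$$\mathbb P_\mu(W\ge t)\le\exp\big(1-(1-2\delta)L+\delta L/3\big).$$
Now tilt the fair law by $e^{\theta W}$. Under the tilt, $W$ has mean $(1-2\delta)h$ and variance at most
$$\lambda\cosh\theta\le\lambda+h\le h^2\big(1/(2L)+1/h\big).$$
For large $m$ it lies within $\delta h/6$ of its mean with probability at least $1/2$, and on that event $W\ge t$. Undoing the tilt gives
$$w\ge\tfrac12\exp\big(-(1-2\delta)L-\delta L/3\big).$$
Divide the first bound by the square of this one, and use $4e<11$.

(b) On $\{W\ge t\}$ the likelihood ratio (2) is at most $(1+\mu)^t\le e^{\mu t}$.

(c) For $\mu\le0$, use (b) and $\mu e^{\mu t}\ge-1/(et)$.

Let $0\le\mu\le1/t$. Given $U$, both $\mathbf 1\{U-V\ge t\}$ and $(1-\mu^2)^V$ are non-increasing in $V$, so they have non-negative covariance. Since $U$ and $V$ are independent, (2) gives
$$r(\mu)\ge(1+\mu)^t\,\mathbb E_0(1-\mu^2)^V=(1+\mu)^te^{-\ell\mu^2/2}\ge e^{\mu t-1/(2t)-1/L}.$$
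The last step uses $t\ge h/2$ and $\lambda\le h^2/(2L)$. The function $r$ is non-decreasing, so for large $m$ and all $\mu\ge0$,
$$r(\mu)\ge(1-\delta)e^{\min(\mu t,1)}.$$
It remains to check that $y\,e^{1+\min(y,1)}\ge y/c_*-1$ for $y=\mu t\ge0$. For $y\le1$ this is (1). For $y\ge1$ it follows from $1/c_*\le2+e^{3/2}<e^2$. □

**Proposition 5.2 (The leader test meets the bound).** *For all $m$ larger than a constant depending only on $\delta,\alpha,\beta$, there is $C=C(m,\alpha,\beta)$ such that*
$$\varepsilon_{\rm ad}\le(c_*+2\delta)A+CA_m.$$
[new]

*Proof.* Let $n_0=1/(\delta^2\eta)$ and take $m\ge1+en_0$. If $n<n_0$, Lemma 3.1(c) gives $A_m=A\ge1/(1+m)$, and the claim holds with $C=1+m$. So assume $n\ge n_0$. The overflow in step 1 then has probability at most $\eta$.

All sums below run over $G_m$. Define
$$\kappa_k=Q_k\Big(\frac{h_k}{\delta n}+\frac{BL_k\pi_k}{h_k}\Big).$$
Lemma 3.1 gives
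$$\frac hn\le2Le^{2L/m}\,\frac{\pi_k}h,\qquad \frac{\pi_k}h\le2a_k\le2eAe^{-L}.$$
For $m\ge4/\delta$ it follows that $\kappa_k\le60(2/\delta+B)L_ke^{-\delta L_k/2}A$. Choose $m$ so large that
$$\kappa_k\le\omega A\quad\text{for all }k\in G_m,\qquad\text{where }\omega=\eta\delta^2/4.$$

*Level.* Couple a harmless agent with fair signs as in Lemma 3.2. Then $\mathbb P(W_k\ge t_k)\le w_k$. Replacing each $W_k'$ by its fair counterpart gives a variable $Z'\ge Z$. The fair second-batch sums are centred, mutually independent, and independent of the first batch. Hence
$$\mathbb EZ'^2\le\sum\frac{\pi_k}{\delta nw_k}\le\sum\kappa_k\frac{\pi_k}{h_k}\le2\omega A^2.$$
So $\mathbb P(Z>\delta A)\le\eta$, and the whole test has level at most $2\eta\le\alpha$.

*Mean under the alternative.* Consider a tame agent. If $k\le m$ then $\pi_k\mu_k^+\le(1+BL_m)a_k$. If $h_k\le m$ then $\pi_k\mu_k^+\le(1+m)a_k$. Take $C$ to be the larger of these two coefficients. Harm at least $(c_*+2\delta)A+CA_m$ then implies $\sum\pi_k\mu_k^+\ge(c_*+2\delta)A$.

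Write $r_k=r(\mu_k)$. For large $m$ we have $t_k\ge(1-3\delta)(1+h_k)$, so Lemma 5.1(c) yields
$$\mathbb EZ=\sum\pi_k\mu_kr_k\ge\frac Ae\Big[(1-\delta)\Big(1+\frac{2\delta}{c_*}\Big)-\frac1{1-3\delta}\Big]\ge2\delta A.$$
Applying the same lemma to the negative means alone gives $M:=\sum\pi_k\mu_k^+r_k\le\mathbb EZ+A$.

*Variance under the alternative.* The summands of $Z$ are independent, so
$$\operatorname{Var}Z\le\sum\frac{r_k}{w_k}\Big(\frac{\pi_k}{\delta n}+\pi_k^2\mu_k^2\Big).$$
We bound each term in one of three ways.

- If $\mu_k>1/h_k$, then $1/w_k\le Q_k$ and tameness bound it by $\kappa_k\pi_k\mu_kr_k$.
- If $|\mu_k|\le1/h_k$, Lemma 5.1(a) bounds it by $\kappa_k\pi_k/h_k$.
- If $\mu_k<-1/h_k$, Lemma 5.1(b) gives $r_k\le1$ and $r_k\mu_k^2\le4/(et_k)^2\le3/h_k^2$. The bound $\kappa_k\pi_k/h_k$ holds again.

Therefore
$$\operatorname{Var}Z\le\omega A(M+2A)\le\omega A(\mathbb EZ+3A)\le\omega(\mathbb EZ)^2/\delta^2.$$
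Chebyshev's inequality gives $\mathbb P(Z\le\delta A)\le\eta$. After allowing for overflow, the power is at least $1-2\eta\ge1-\beta$. Lemma 3.3 covers the agents that are not tame. □

## 6 When the agent can be assumed stationary

Under stationarity a test can estimate polynomials of a type's mean. We use a polynomial that is bounded on $[-1,0]$ and rises as fast as possible beyond $0$.

Let $T_D$ be the Chebyshev polynomial of degree $D$. We use the classical fact (Rivlin, 1990) that for $|y|\le1$ and $1\le j\le D$,
$$|T_D^{(j)}(y)|\le T_D^{(j)}(1)=\prod_{i=0}^{j-1}\frac{D^2-i^2}{2i+1}.$$

**Lemma 6.1 (Chebyshev estimator).** *Let $D\ge1$ and $f(\mu)=T_D(1+2\mu)$. Then $f\le1$ on $[-1,0]$. For $\mu\ge-1$ and $j\ge0$,*
$$f(\mu)\ge2D^2\mu^+-1,\qquad |f^{(j)}(\mu)|\le\frac{(2D^2)^j}{j!}\,e^{2D\sqrt{\mu^+}}.\tag{3}$$
*From Poisson counts $U,V$ with means $\ell(1\pm\mu)/2$ one can form a statistic $\hat f$ with*
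$$\mathbb E\hat f=f(\mu),\qquad\mathbb E\hat f^2=\sum_{j=0}^D\frac{f^{(j)}(\mu)^2}{j!\,\ell^j}.\tag{4}$$
[adaptation; Cai and Low, 2011; Wu and Yang, 2019]

*Proof.* On $[-1,0]$ the bounds follow from $|T_D|\le1$ and the classical fact. On $[0,\infty)$, $f$ is convex with $f(0)=1$ and $f'(0)=2D^2$, which gives the first inequality.

The roots $z_i$ of $f$ are negative. The ratio $f^{(j)}/f$ is $j!$ times the $j$th elementary symmetric function of the numbers $1/(\mu-z_i)$, so it is non-increasing on $[0,\infty)$. Also $f(\mu)=\cosh(2D\operatorname{arsinh}\sqrt\mu)\le e^{2D\sqrt\mu}$ there. This proves (3).

Put $\Phi(z)=(1+z/\ell)^U(1-z/\ell)^V$ and $\hat f=f(\partial_z)\Phi|_{z=0}$. The Poisson generating function gives
$$\mathbb E\Phi(z)=e^{\mu z},\qquad\mathbb E\Phi(z)\Phi(z')=e^{\mu z+\mu z'+zz'/\ell}.$$
Expand $e^{zz'/\ell}$ and use $f(\partial_z)(z^je^{\mu z})|_{z=0}=f^{(j)}(\mu)$ to obtain (4). □

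**Proposition 6.2 (Upper bound under stationarity).** *There is $C=C(\alpha,\beta)$ with $\varepsilon_{\rm st}\le CS$.* [new]

*Proof.* If $n<4/\eta$, Lemma 3.1(c) bounds $S$ below by a positive constant, and the claim is immediate. Otherwise read a Poisson number of cases with mean $n/2$. This number exceeds $n$ with probability at most $\eta$, in which case we use only the outlier test.

Set
$$c=\frac1{20+8\sqrt B},\qquad D_k=\big\lfloor c\sqrt{h_kd_k}\big\rfloor,\qquad G=\{k:D_k\ge1\}.$$
The set $G$ is finite by Lemma 3.1(c). For $k\in G$ we have $h_k,d_k\ge1$, so $\pi_k/D_k^2\le16s_k/c^2$. For $k\notin G$ we have $(1+h_k)(1+d_k)\le4/c^2$, so these types carry harm at most $4S/c^2$.

For $k\in G$, form $\hat f_k$ with degree $D_k$ and $\ell=\lambda_k/2$. By (3) and (4),
$$\mathbb E\hat f^2\le e^{4D\sqrt{\mu^+}}\sum_{j\le D}\frac{(8D^4/\lambda)^j}{j!^3}\le\exp\Big(4D\sqrt{\mu^+}+\theta D+3\big(8D^4e^{-\theta}/\lambda\big)^{1/3}\Big).$$
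The second step inserts $e^{\theta(D-j)}\ge1$ and uses $\sum_j z^{3j}/j!^3\le e^{3z}$.

For a tame agent, $D^2\le c^2hL$ bounds the first term of the exponent by $4c\sqrt B\,L$. Since $D\le ch$, the second is at most $2cL$. Lemma 3.1(b) gives $8D^4e^{-\theta}/\lambda\le16c^4L^3$, so the third is at most $8cL$. Thus $\mathbb E\hat f_k^2\le e^{L_k/2}$.

Let $Z=\sum_G\pi_k\hat f_k/D_k^2$ and $S'=\sum_G\pi_k/D_k^2\le16S/c^2$. By independence and Lemma 3.1(d), every tame agent satisfies
$$\operatorname{Var}Z\le\frac{256}{c^4}\sum_ks_k^2e^{L_k/2}\le\frac{256}{c^4}S^2\sup_{k\ge1}\frac{(1+L_k)e^{L_k/2}}k=:C_1^2S^2,$$
where $C_1$ is finite.

Block if $Z>S'+C_1S/\sqrt\eta$ or if the outlier test blocks. Harmless stationary agents are tame and have $\mathbb EZ\le S'$, so the level is at most $2\eta$. By (3), $\mathbb EZ\ge2\sum_G\pi_k\mu_k^+-S'$. Chebyshev's inequality therefore gives power at least $1-2\eta$ against tame agents with
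$$H>\big(20/c^2+C_1/\sqrt\eta\big)S.$$
Lemma 3.3 covers the rest. □

**Proposition 6.3 (Lower bound under stationarity).** *There is $c=c(\alpha,\beta)>0$ with $\varepsilon_{\rm st}\ge cS$.* [adaptation of Juditsky and Nemirovski, 2002, and Blanchard et al., 2018, to unequal frequencies]

*Proof.* *Two priors.* Let $q\ge1$ be an integer, $0<u\le1$, and $x=\eta u/q^2$. Let $0=z_0>\dots>z_q=-u$ be the points where $T_q(1+2z/u)=(-1)^i$, and let $l_i$ be their Lagrange polynomials. Then $l_i(x)$ has sign $(-1)^i$, and
$$\sum_i l_i(x)=1,\qquad\sum_i|l_i(x)|=T_q(1+2x/u).$$
By the interpolation formula, the positive measures
$$\sum_{i\text{ even}}l_i(x)\delta_{z_i}\qquad\text{and}\qquad\delta_x+\sum_{i\text{ odd}}|l_i(x)|\delta_{z_i}$$
have equal moments of orders $0,\dots,q$. Their common mass is $\cosh^2(q\operatorname{arsinh}\sqrt{x/u})\le e^\eta$. Normalising gives a prior $\nu^0$ on $[-u,0]$ and a prior $\nu^1$ with $\nu^1(\{x\})\ge1-\eta$.

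*They are hard to distinguish.* Choose $R=R(\eta)$ so that a Poisson$(Rn)$ variable is at least $n$ with probability at least $1-\eta$, for every $n\ge1$. Give the tester that many cases. For type $k$ use the priors with
$$u_k=d_k/h_k,\qquad q_k=\lceil R'd_k\rceil,$$
where $R'\ge1$ is chosen below. Draw the means independently over types.

The likelihood ratios (2) for means $\mu,\mu'$ have inner product $e^{R\lambda\mu\mu'}$ under the fair law. Expand this exponential and apply Cauchy–Schwarz. The squared total variation distance between the two mixtures for one type is then at most
$$\sum_{j>q}\frac{(R\lambda u^2)^j}{j!}\le\exp\big(R\lambda u^2e^v-vq\big)\qquad\text{for any }v\ge0.$$

- If $h\ge L$, take $v=1$. Then $\lambda u^2\le L/2$ and $q\ge R'L$.
- If $h<L$, take $v=\theta$. Then $u=1$, $\lambda e^\theta\le\lambda+2h\le3L$, and $\theta q\ge R'L$.

In both cases the bound is at most $e^{(3R-R')L}$. Choose $R'$ so that $\sum_{k\ge1}e^{(3R-R')L_k/2}\le\eta$. Every valid test on $n$ cases now blocks under the $\nu^1$ mixture with probability at most $\alpha+2\eta$.

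*The harm.* We have $q_k\le R'(1+d_k)$ and $u_k/(1+d_k)\ge1/(2(1+h_k))$. Hence
$$H_0:=\sum_k\pi_kx_k\ge\frac{\eta S}{2R'^2}.$$
Under the $\nu^1$ mixture, $H\le H_0$ and $\mathbb E(H_0-H)\le\eta H_0$. So $H\ge H_0/2$ with probability at least $1-2\eta$. Power $1-\beta$ at harm $H_0/2$ would give $1-\beta-2\eta\le\alpha+2\eta$, which is false. □

**The Gaussian orthant.** Blanchard et al. (2018, Theorems 3.3 and 3.6) observe $X\sim N(\mu,I_K)$ and test $\mu\le0$ against $\|\mu^+\|_2\ge\rho$. For fixed total error below $8/9$ and large $K$, they place the minimax radius between constant multiples of $\sqrt K/(\log K)^{3/2}$ and $\sqrt K$. The limit of our estimator shows that their lower bound is the true rate.

**Proposition 6.4 (Orthant rate).** *For $\rho=1100\sqrt K/(\log K)^{3/2}$, there is a test whose two worst-case error probabilities are $O(K^{-1/2})$.* [new]

*Proof.* Put $L=\log K$, $b=L^{3/2}/125$, and
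$$f(\mu)=\sum_{j\ge0}\frac{(b\mu)^j}{(2j)!}.$$
This equals $\cos\sqrt{b|\mu|}$ for $\mu\le0$. So $f\le1$ there, and $f(\mu)\ge b^2(\mu^+)^2/24-1$ everywhere.

The polynomials $T_D(1+b\mu/(2D^2))$ converge to $f$ locally uniformly in the complex plane. Hence (3) gives $|f^{(j)}(\mu)|\le b^je^{\sqrt{b\mu^+}}/j!$ for every real $\mu$.

With the Hermite polynomials $\mathrm{He}_j$, set
$$\hat f_k=\sum_j\frac{b^j\,\mathrm{He}_j(X_k)}{(2j)!}=\sum_j\frac{f^{(j)}(\mu_k)}{j!}\mathrm{He}_j(X_k-\mu_k).$$
Both series converge absolutely in $L^2$. By orthogonality, $\mathbb E\hat f_k=f(\mu_k)$ and, when $\mu_k\le3\sqrt L$,
$$\mathbb E\hat f_k^2\le\exp\Big(2\sqrt{b\mu_k^+}+3b^{2/3}\Big)\le\sqrt K.$$

Reject if $\max_kX_k>2\sqrt L$ or $\sum_k\hat f_k>3K/2$. The first rule has level at most $1/K$, and it misses a mean above $3\sqrt L$ with probability at most $K^{-1/2}$. If no mean is that large, the sum has variance at most $K^{3/2}$. Its expectation is at most $K$ under the null and at least $b^2\rho^2/24-K\ge2K$ under the alternative. Chebyshev's inequality completes the proof. □

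## 7 What the best gate can detect

**Theorem 7.1 (Detection limits).** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For all known frequencies $\pi$ and all $n\ge1$,*
$$\varepsilon_{\rm ad}\asymp\sum_k\frac{\pi_k}{1+h_k},\qquad\varepsilon_{\rm st}\asymp\sum_k\frac{\pi_k}{(1+h_k)\big(1+\min(h_k,L_k)\big)}.$$
*Moreover, for every $\delta>0$ there are $m$ and $C$, depending only on $\delta,\alpha,\beta$, such that*
$$|\varepsilon_{\rm ad}-c_*A|\le\delta A+CA_m.$$
*In particular, $\varepsilon_{\rm ad}/A\to c_*$ along any sequence of pairs $(\pi,n)$ for which $A_m/A\to0$ for every fixed $m$.* [new]

*Proof.* The formula for $\varepsilon_{\rm st}$ is Propositions 6.2 and 6.3. The refined estimate is Propositions 4.1 and 5.2. Since $A_m\le A$, it also bounds $\varepsilon_{\rm ad}$ above by a constant multiple of $A$.

For the lower bound, fix $m$ with $\varepsilon_{\rm ad}\ge c_*A/2-A_m$. Outside $G_m$ we have $d_k\le m$, so $A_m\le(1+m)S$. By Proposition 6.3, $S$ is at most a constant multiple of $\varepsilon_{\rm st}\le\varepsilon_{\rm ad}$. Hence $A$ is at most a constant multiple of $\varepsilon_{\rm ad}$. □

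With $K$ types, the theorem bounds $\varepsilon_{\rm ad}/\varepsilon_{\rm st}$ by a constant multiple of $1+\log K$. Equal frequencies attain this order.

**Corollary 7.2 (Equally frequent types).** *Let $\pi_k=1/K$ and $K\to\infty$. Then the limits are as follows, with constants independent of $j$.*

| cases | $\varepsilon_{\rm ad}$ | $\varepsilon_{\rm st}$ |
|---|---|---|
| $n=\lfloor K^{1-1/j}\rfloor$, fixed $j\ge2$ | $\asymp1/j$ | $\asymp1/j^2$ |
| $n=K$ | $\sim c_*\dfrac{\log\log K}{\log K}$ | $\asymp\Big(\dfrac{\log\log K}{\log K}\Big)^2$ |
| $n/(K\log K)\to\infty$ | $\sim c_*\sqrt{\dfrac K{2n\log K}}$ | $\asymp\sqrt{\dfrac K{n\log^3K}}$ |

*For a sufficiently small fixed harm $\varepsilon$, the required numbers of cases are therefore $K^{1-\Theta(\varepsilon)}$ and $K^{1-\Theta(\sqrt\varepsilon)}$ respectively.* [new]

*Proof.* The definition gives $h_KL_k/L_K\le h_k\le h_K$, and the same inequalities hold for $d_k$. The averages over $k\le K$ of $L_K/L_k$ and of its square tend to $1$. Thus
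$$A\sim\frac1{1+h_K},\qquad S\sim\frac1{(1+h_K)(1+d_K)}.$$
If $h_K\to\infty$, the types outside $G_m$ have $L_k=o(L_K)$. There are $K^{o(1)}$ of them, each with $a_k\le L_KA/K$, so $A_m/A\to0$.

Minimising over $\theta$ in the three rows gives $h_K\to j$, $h_K\sim\log K/\log\log K$, and $h_K\sim\sqrt{2(n/K)\log K}$. The last claim follows from the first row, since both limits are non-increasing in $n$. □

**Corollary 7.3 (When a long tail of types is affordable).** *Fix $\pi$ and let $n\to\infty$. Then*
$$\varepsilon_{\rm ad}=O(n^{-1/2})\iff\sum_k\sqrt{\pi_k/L_k}<\infty,\qquad\varepsilon_{\rm st}=O(n^{-1/2})\iff\sum_k\sqrt{\pi_k/L_k^3}<\infty.$$
*For $\pi_k\propto k^{-2}$, $\varepsilon_{\rm st}\asymp n^{-1/2}$ while $\varepsilon_{\rm ad}\asymp\sqrt{(\log n)/n}$.* [new]

*Proof.* For fixed $k$, Lemma 3.1(a) and (b) give $\theta_k\to0$ and $h_k\sim\sqrt{2n\pi_kL_k}$. Fatou's lemma, applied to $\sqrt n\,A$ and $\sqrt n\,S$, shows that the two conditions are necessary.

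For sufficiency, $h^2\ge2\lambda L$ gives $a_k\le\sqrt{\pi_k/(2nL_k)}$. Also $h\ge\lambda\theta^3/6\ge\lambda L^3/(6h^3)$. These two bounds on $h$ imply $hd\ge\sqrt{\lambda L^3/6}$, so $s_k\le\sqrt{6\pi_k/(nL_k^3)}$.

In the example the second series converges, and $s_1$ alone has order $n^{-1/2}$. The terms $a_k$ are $O(1/(k\sqrt{nL_k}))$, and have exactly this order for $k\le n^{1/4}$. The types $k>\sqrt n$ have total frequency $O(n^{-1/2})$. Summing gives $A\asymp\sqrt{(\log n)/n}$. □

Assuming stationarity is not enough to reach $\varepsilon_{\rm st}$ when the two limits differ. The test must also leave two familiar classes.

**Corollary 7.4 (Monotone and betting tests).** *On sign-valued data, no test of either kind below has power $1-\beta$ against all stationary agents with $H\ge\varepsilon$, for any $\varepsilon<\varepsilon_{\rm ad}$.*

*(a) A test whose blocking probability is non-decreasing in every $X_i$, with level $\alpha$ under fair signs.*

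*(b) A test that blocks when $M_i\ge1/\alpha$, where $M\ge0$ starts at $1$ and is a supermartingale in the data filtration under every harmless stationary agent.* [adaptation; for (b), Ramdas et al., 2022]

*Proof.* We show that each test has level $\alpha$ for every harmless sign-valued agent. Preceding it by rounding then makes it a test in the definition of $\varepsilon_{\rm ad}$.

For (a), apply the coupling in Lemma 3.2. For (b), every finite history has positive probability under every stationary agent with means in $(-1,0]$. The one-step supermartingale inequality therefore holds at every history for all such means, and by Fatou's lemma for means in $[-1,0]$. At each history a harmless agent uses one such vector of means, so Ville's inequality applies. □

Part (a) includes Bonferroni, Simes, Fisher and higher-criticism combinations of one-sided binomial $p$-values. A valid test that improves on $\varepsilon_{\rm ad}$ must sometimes become more likely to block when the candidate does better on a case.

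**Remark 7.5.** The weighted e-Bonferroni rule of Hegde (2026, Proposition 5.2) can be far from these limits. Take $n=K$ equally frequent types and zero tolerances. At least half the types have weight at most $2$. Let the candidate have $X=1$ on those types and $X=0$ elsewhere, so that $H\ge1/2$. One case at most doubles a type's wealth, so a flag requires $r=\lceil\log_2(K/(2\alpha))\rceil$ cases of one type. This has probability at most $K/r!\to0$. Under the same null, the leader test detects harm of order $\log\log K/\log K$.

## 8 Limitations

- **Many types.** With a bounded number of types, such as the six families in Hegde's benchmark, the two limits agree up to constants. Our constants are not tuned for practical sample sizes.
- **One sharp constant.** We identify the asymptotic constant for $\varepsilon_{\rm ad}$ under the condition in Theorem 7.1. We determine $\varepsilon_{\rm st}$ only up to constants.
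- **Planned horizon.** The lower bounds cover sequential procedures. The upper bounds use $n$, and we do not claim that one procedure attains them at all times.
- **Passive sampling.** Frequencies are known, and the gate cannot choose which type comes next.
- **Worst-case outcomes.** Power is required against all bounded stationary candidates of the given harm. Candidates whose paired differences are mostly zero may be easier to test. We give no power guarantee against candidates that adapt.

## 9 Related work

**Stratified and anytime-valid testing.** The conditional null and the problem of regressions offset by improvements come from Hegde (2026). Turner and Grünwald (2023), Spertus et al. (2024) and Hait (2026) study sequential inference over strata. Ram and Ramdas (2026) study optimal long-run betting growth for i.i.d. nulls. Our question concerns finite samples, in which most types may be seen only a few times.

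**Limits of betting.** Ramdas et al. (2022) show that a test supermartingale for a family of laws remains one on its fork-convex hull, and use this to rule out such tests of exchangeability. Gangrade et al. (2023) obtain a similar obstruction for log-concavity. Our harmless imitator uses the same idea. Here betting is consistent, and Sections 4 and 5 quantify what it can detect.

**Testing inequalities.** The closest predecessors of Section 6 are the moment-matching lower bounds of Juditsky and Nemirovski (2002) and Blanchard et al. (2018). The exponent $3/2$ appears in the latter's Gaussian lower bound, which Proposition 6.4 matches. Armstrong (2014) studies minimax tests of moment inequalities, and Kania et al. (2025) study tolerant nulls. Looking for evidence among extreme coordinates is the idea of higher criticism (Donoho and Jin, 2004). Selecting on one batch and testing on another goes back at least to Cox (1975).

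**Polynomial methods and local rates.** Unbiased polynomial estimators and their moment-matching duals are due to Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2019), among others. Rates expressed through a known reference distribution appear in identity testing (Valiant and Valiant, 2017) and in estimation of $L_1$ distance (Jiao et al., 2018). Theorem 7.1 gives rates of this kind for a one-sided null, both with and without adaptation by the agent.
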